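\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\FBW}{\mathrm{FBW}}
\newcommand{\Pro}{\mathrm{Pro}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Mec}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of Single-Sample Bilateral Trade\\ with a Broker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of Hajiaghayi, Peng,
and Shin for a broker who prices a trade using one sample from the buyer's
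distribution and one from the seller's. As in their work, the valuations are
independent and nonnegative, with bounded, absolutely continuous
distributions. The proof fixes a threshold and asks where it falls among the
two valuations and the two prices. It needs no integration by parts and no
computer optimization.

For identical distributions, we recover the tight ratios $7/24$ to the
first-best gains-from-trade and $2/3$ to the first-best social welfare. When
the buyer's distribution stochastically dominates the seller's, we recover the
ratios $0.1254\ldots$ and $(3-\sqrt2)/12$, and we show that these too are
tight for the mechanism. Under monotone hazard rates for both agents, one use
of log-concavity improves the profit guarantees in the two settings from
$2/55$ to $1/16$ and from $1/180$ to $1/32$.
\end{abstract}

\section{Introduction}

In bilateral trade, a seller holds an item that a buyer may want, and each
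knows only his own valuation. Myerson and Satterthwaite~\cite{MS83} showed
that full efficiency is in general incompatible with truthfulness, voluntary
participation, and budget balance. One therefore asks how much of the
first-best outcome a simple mechanism retains.

Hajiaghayi, Peng, and Shin~\cite{HPS26} ask this question for a broker who
sees one sample from each agent's distribution, posts the samples as prices,
and keeps the spread. Their main result is that this broker obtains constant
fractions of the first-best gains-from-trade (GFT), the first-best social
welfare (SW), and, under monotone hazard rates (MHR), the optimal profit. It
covers the \emph{symmetric} setting, where the two distributions coincide,
and the setting where the buyer's distribution \emph{stochastically dominates}
the seller's. The result consists of six lower bounds and four upper bounds,
listed in Tables~\ref{tab:sym} and~\ref{tab:dom}. We prove all ten, each with
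the same or a better constant.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
 & \multicolumn{3}{c||}{Hajiaghayi, Peng, and Shin}
 & \multicolumn{3}{c|}{This paper}\\
\cline{2-7}
 & GFT & SW & Profit (MHR) & GFT & SW & Profit (MHR)\\
\hline
Lower bound & $7/24$ & $2/3$ & $2/55$ & $7/24$ & $2/3$ & $1/16$\\
\hline
Upper bound & $7/24$ & $2/3$ & --- & $7/24$ & $2/3$ & ---\\
\hline
\end{tabular}
\caption{Symmetric setting. The bounds concern the mechanism that posts the
larger sample to the buyer and the smaller one to the seller.}
\label{tab:sym}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
 & \multicolumn{3}{c||}{Hajiaghayi, Peng, and Shin}
 & \multicolumn{3}{c|}{This paper}\\
\cline{2-7}
 & GFT & SW & Profit (MHR) & GFT & SW & Profit (MHR)\\
\hline
Lower bound & $C$ & $\kappa$ & $1/180$ & $C$ & $\kappa$ & $1/32$\\
\hline
Upper bound & $7/48$ & $1/6$ & --- & $C$ & $\kappa$ & ---\\
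\hline
\end{tabular}
\caption{Stochastic dominance setting. The bounds concern the mechanism that
posts to each agent the sample from his own distribution. Here
$C=0.1254\ldots$ and $\kappa=(3-\sqrt2)/12=0.1321\ldots$}
\label{tab:dom}
\end{table}

The simplification comes from three changes.
\begin{enumerate}
\item \emph{Efficiency.} The proof in~\cite{HPS26} computes the GFT of fixed
prices and averages over the prices by repeated integration by parts. We fix a
threshold instead. A trade orders four numbers, the threshold lies in one of
the three gaps between them, and each gap takes one line
(Lemma~\ref{lem:gaps}). We also solve by hand the two minimization problems
that are solved by computer in~\cite{HPS26}.

\item \emph{Profit.} The proof in~\cite{HPS26} cuts the first-best integral at
two quantiles, compares the tails with the middle, and tunes three parameters.
We replace this by one midpoint inequality (Lemma~\ref{lem:mhr}).

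\item \emph{Upper bounds.} Three of the upper bounds in~\cite{HPS26} use
piecewise-quadratic distributions, whose analysis takes several pages. We
obtain all four from one family on which our lower bound is an equality
outside two short intervals (Lemma~\ref{lem:hard}).
\end{enumerate}
The same family shows that, without MHR, the mechanisms guarantee no constant
fraction of the optimal profit. This answers a question left open
in~\cite{HPS26}.

Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:model} fixes
the model, and Section~\ref{sec:main} contains all the proofs.

\section{Related Work}\label{sec:rel}

The closest work is~\cite{HPS26}, which contains the only earlier proof of
these guarantees that we know of. We assume none of its lemmas, but we owe it
several ingredients. The profit formula of Lemma~\ref{lem:gaps} appears there.
So does the integrated form of the inequality in that lemma, with stochastic
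dominance used in the same way. The ideas of comparing integrands pointwise
and of seeking hard instances among nearly flat distribution functions are
also theirs.

Writing gains-from-trade as an integral over thresholds goes back at least to
McAfee~\cite{McA08}; see also Kang, Pernice, and Vondr\'ak~\cite{KPV22}.
Hajiaghayi, Hajiaghayi, Peng, and Shin~\cite{HHPS25} study efficiency under a
broker, including with sampled prices. They split the GFT of two fixed prices
into the profit and two surplus terms, and our three gaps are the
threshold-by-threshold version of that split.

Without a broker, Babaioff, Goldner, and Gonczarowski~\cite{BGG20} show that
pricing at a sample from the buyer's distribution obtains $1/2$ of the
first-best GFT in the symmetric setting and at least $1/4$ under stochastic
dominance. Their analysis also reasons about the relative order of the sample
and the valuations. The tight welfare ratio $3/4$ in the symmetric setting is
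due to~\cite{KPV22}.

Reading the two MHR conditions as log-concavity is standard; see, e.g.,
Giannakopoulos, Koutsoupias, and Lazos~\cite{GKL17}. The inequality
$\int w^2\ge\frac12(\sup w)\int w$ for log-concave $w$, which underlies
Lemma~\ref{lem:mhr}, is also known. It follows, for instance, from Fradelizi,
Madiman, and Wang~\cite[Theorem~2.9]{FMW16}. We prove what we need directly.

\section{Model}\label{sec:model}

\paragraph{Bilateral trade with a broker}
We use the model of~\cite{HPS26}. The buyer has valuation $v\sim F$ and the
seller has valuation $c\sim G$, where $F$ and $G$ are absolutely continuous
distribution functions with bounded support in $[0,\infty)$. The broker draws
$p\sim F$ and $q\sim G$, and all four variables are independent.

The mechanism $\Mec$ offers the price $p$ to the buyer and the price $q$ to
the seller, and cancels the trade if $p<q$. Trade thus occurs on the event
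\[
  A=\{c\le q\le p\le v\}.
\]
When $F=G$, the mechanism $\Mec_\sym$ offers $\max(p,q)$ to the buyer and
$\min(p,q)$ to the seller.

\paragraph{Desiderata}
Both mechanisms post prices, so they are dominant-strategy incentive
compatible and ex-post individually rational. We write $\Pro^*$ for the
optimal expected profit of a Bayes-Nash incentive compatible, individually
rational mechanism that knows $F$ and $G$.

\paragraph{Metrics and benchmarks}
The gains-from-trade, social welfare, and profit of $\Mec$ are
\[
  \GFT=\E[(v-c)\one_A],\qquad \SW=\E[c]+\GFT,\qquad \Pro=\E[(p-q)\one_A].
\]
When $F=G$, the samples are exchangeable and almost surely distinct, so the
corresponding quantities for $\Mec_\sym$ are
\begin{equation}\label{eq:double}
  \GFT_\sym=2\,\GFT,\qquad \SW_\sym=\E[c]+2\,\GFT,\qquad \Pro_\sym=2\,\Pro.
\end{equation}
The first-best benchmarks are $\FB=\E[(v-c)^+]$ and $\FBW=\E[c]+\FB$. A
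mechanism's profit is its gains-from-trade minus the agents' utilities, so
individual rationality gives $\Pro^*\le\FB$.

Put $w(x)=G(x)(1-F(x))$. For $y,z\ge0$ we have
\begin{equation}\label{eq:length}
  (z-y)^+=\int_0^\infty\one\{y\le x<z\}\,dx,
\end{equation}
and taking expectations gives
\begin{equation}\label{eq:bench}
  \FB=\int_0^\infty w\,dx,\qquad
  \E[c]=\int_0^\infty(1-G)\,dx,\qquad
  \FBW=\int_0^\infty(1-FG)\,dx.
\end{equation}

\paragraph{Distribution types}
An instance is \emph{symmetric} if $F=G$, and $F$ \emph{stochastically
dominates} $G$ if $F\le G$ pointwise. An instance is \emph{MHR} if $(1-F)/F'$
is nonincreasing and $G/G'$ is nondecreasing on the respective supports, which
as usual are intervals. For symmetric instances this is the doubly monotone
hazard rate condition of~\cite{HPS26}.

\section{Main Results}\label{sec:main}

Both settings rest on two lemmas. For $x\ge0$ and $0\le f\le g\le1$, let
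\[
  T(x)=\Pr[A\text{ and }c\le x<v],\qquad
  L(f,g)=\frac{g^2(1-f)^2}{4}+\frac{f^3(1-f)}{6}+\frac{g(1-g)^3}{6}.
\]

\begin{lemma}\label{lem:gaps}
Suppose $F\le G$. Then
\[
  \GFT=\int_0^\infty T\,dx,\qquad
  \Pro=\frac14\int_0^\infty w^2\,dx,\qquad
  T(x)\ge L(F(x),G(x)).
\]
The last inequality is an equality if $F$ and $G$ agree $F$-almost everywhere
on $[0,x]$ and $G$-almost everywhere on $(x,\infty)$.
\end{lemma}

\begin{proof}
The first formula follows from~\eqref{eq:length}. Fix $x$ and put $f=F(x)$ and
$g=G(x)$. Split the event defining $T(x)$ according to whether $x$ lies in
$[q,p)$, $[p,v)$, or $[c,q)$. Two independent draws from one atomless
distribution both land in a set of mass $\mu$, in a prescribed order, with
probability $\mu^2/2$. Applying this to the pairs $(c,q)$ and $(p,v)$, and
then using $F\le G$, we get
\begin{align*}
  \Pr[c\le q\le x<p\le v]&=\frac{g^2}{2}\cdot\frac{(1-f)^2}{2},\\
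  \Pr[c\le q\le p\le x<v]&=(1-f)\int_0^x\frac{G^2}{2}\,dF
     \;\ge\;(1-f)\int_0^x\frac{F^2}{2}\,dF=\frac{f^3(1-f)}{6},\\
  \Pr[c\le x<q\le p\le v]&=g\int_x^\infty\frac{(1-F)^2}{2}\,dG
     \;\ge\;g\int_x^\infty\frac{(1-G)^2}{2}\,dG=\frac{g(1-g)^3}{6}.
\end{align*}
Adding the three lines gives the inequality and the equality condition.
By~\eqref{eq:length}, the first line integrates over $x$ to $\Pro$.
\end{proof}

\begin{lemma}\label{lem:mhr}
If $F\le G$ and the instance is MHR, then $\int_0^\infty w^2\,dx\ge\FB/8$.
\end{lemma}

\begin{proof}
By MHR, $\log(1-F)$ and $\log G$ have nonincreasing derivatives on $\{F<1\}$
and $\{G>0\}$, respectively. So $\log w$ is concave on the interval $\{w>0\}$.
Choose $m$ with $F(m)=1/2$. Then $G(m)\ge1/2$, so $w(m)\ge1/4$. Every real $x$
is the midpoint of $m$ and $2x-m$, and hence
\[
  w(x)^2\;\ge\;w(m)\,w(2x-m)\;\ge\;\tfrac14\,w(2x-m).
\]
(This is trivial if $w(2x-m)=0$.) Now integrate over $\mathbb{R}$, noting that
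$w$ vanishes on $(-\infty,0]$ and that $\int_{\mathbb R}w(2x-m)\,dx=\FB/2$.
\end{proof}

\subsection{Symmetric Setting}

\begin{theorem}\label{thm:sym}
If $F=G$, then $\GFT_\sym\ge\frac7{24}\FB$ and $\SW_\sym\ge\frac23\FBW$. If
the instance is also MHR, then
$\Pro_\sym\ge\frac1{16}\FB\ge\frac1{16}\Pro^*$.
\end{theorem}

\begin{proof}
Write $t=F(x)$, so that $w=t(1-t)\le1/4$. Since $t^2+(1-t)^2=1-2w$,
\begin{equation}\label{eq:symgft}
  2L(t,t)=\frac w3-\frac{w^2}6\;\ge\;\frac7{24}\,w.
\end{equation}
Since $1-t^2=(1-t)+w$ and $(1-t)-w=(1-t)^2$,
\begin{equation}\label{eq:symsw}
  1-t+2L(t,t)-\frac23(1-t^2)=\frac{(1-t)^2}{3}-\frac{w^2}{6}
  =\frac{(1-t)^2(2-t^2)}{6}\;\ge\;0.
\end{equation}
Integrate both inequalities over $x\ge0$ and apply~\eqref{eq:double},
\eqref{eq:bench}, and Lemma~\ref{lem:gaps}. Under MHR,
Lemmas~\ref{lem:gaps} and~\ref{lem:mhr} give
$\Pro_\sym=\frac12\int_0^\infty w^2\,dx\ge\FB/16$.
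\end{proof}

For the upper bounds in both settings, we build instances that meet the
equality condition of Lemma~\ref{lem:gaps}.

\begin{definition}\label{def:hard}
Let $0\le f\le g\le1$ and $0<\delta<1$, and let $U$ be uniform on $[0,1]$. In
the instance $I_\delta(f,g)$, the distribution $F$ is that of
$\delta U+\one\{U>f\}$, and $G$ is that of $\delta U+\one\{U>g\}$.
\end{definition}

These distributions are bounded and absolutely continuous. The first variable
is always at least the second, so $F\le G$, and $F=G$ when
$f=g$.\footnote{If positive densities on an interval are wanted, mix both
distributions with weight $\eta$ of the uniform distribution on $[0,2]$. This
preserves symmetry and dominance, and changes each quantity in
Lemma~\ref{lem:hard} by $O(\eta)$.}

\begin{lemma}\label{lem:hard}
On $I_\delta(f,g)$, as $\delta\to0$,
\[
  \GFT\to L(f,g),\qquad \FB\to g(1-f),\qquad \E[c]\to1-g,\qquad
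  \Pro\to\tfrac14g^2(1-f)^2.
\]
\end{lemma}

\begin{proof}
Let $\delta<x<1$, so that $F(x)=f$ and $G(x)=g$. The mass of $F$ below $x$
lies in $[0,\delta f]$, where $F(y)=G(y)=y/\delta$. The mass of $G$ above $x$
lies in $[1+\delta g,1+\delta]$, where $F(y)=G(y)=(y-1)/\delta$. So
$T(x)=L(f,g)$ by Lemma~\ref{lem:gaps}. The four integrands $T$, $w$, $1-G$,
and $w^2/4$ thus equal the claimed limits throughout $(\delta,1)$. They lie in
$[0,1]$ and vanish beyond $1+\delta$, so the remaining $x$ contribute at most
$2\delta$.
\end{proof}

\begin{theorem}\label{thm:symub}
For every $\epsilon>0$, each of the following holds on some symmetric instance
(not required to be MHR):
\[
  \GFT_\sym<\Bigl(\frac7{24}+\epsilon\Bigr)\FB,\qquad
  \SW_\sym<\Bigl(\frac23+\epsilon\Bigr)\FBW,\qquad
  \Pro_\sym<\epsilon\,\Pro^*.
\]
\end{theorem}

\begin{proof}
Take $I_\delta(t,t)$ with $0<t<1$, let $\delta\to0$, and use
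Lemma~\ref{lem:hard}. For $t=1/2$, equality holds in~\eqref{eq:symgft}, so
$\GFT_\sym/\FB\to7/24$. By~\eqref{eq:symsw},
\[
  \frac{\SW_\sym}{\FBW}\to\frac23+\frac{(1-t)(2-t^2)}{6(1+t)},
\]
which is below $2/3+\epsilon$ for $t$ near $1$. Finally, posting $1$ to the
buyer and $\delta$ to the seller earns $(1-\delta)t(1-t)$. Hence
$\limsup_{\delta\to0}\Pro_\sym/\Pro^*\le t(1-t)/2$, which is below $\epsilon$
for $t$ near $1$.
\end{proof}

\subsection{Stochastic Dominance Setting}

The two constants are $\kappa=(3-\sqrt2)/12=0.1321\ldots$ and
\[
  C=\min_{1/2\le a\le1}\varphi(a),\qquad\text{where}\quad
  \varphi(a)=\frac{a^2}4+\frac{(1-a)^3}{3a}=\frac1{3a}-1+a-\frac{a^2}{12}.
\]
To evaluate $C$, note that $\varphi$ is strictly convex on $[1/2,1]$ and that
$\varphi'(0.6)<0<\varphi'(0.61)<0.003$. So the minimizer $r$, a root of
$r^3-6r^2+2$, lies in $(0.6,0.61)$. The tangent line at $0.61$ gives
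$\varphi(0.61)-0.00003\le C\le\varphi(0.61)=0.125439\ldots$, and thus
$C=0.1254\ldots<\kappa$.

\begin{theorem}\label{thm:dom}
If $F\le G$, then $\GFT\ge C\cdot\FB$ and $\SW\ge\kappa\cdot\FBW$. If the
instance is also MHR, then $\Pro\ge\frac1{32}\FB\ge\frac1{32}\Pro^*$.
\end{theorem}

\begin{proof}
The profit bound is immediate from Lemmas~\ref{lem:gaps} and~\ref{lem:mhr}.
For the other two, by Lemma~\ref{lem:gaps} and~\eqref{eq:bench} it suffices to
show, for $0\le f\le g\le1$, that
\begin{equation}\label{eq:goal}
  L(f,g)\ge C\,g(1-f)\qquad\text{and}\qquad 1-g+L(f,g)\ge\kappa\,(1-fg).
\end{equation}
Both proofs use the case $g=1$:
\begin{equation}\label{eq:edge}
  L(f,1)=(1-f)\Bigl(\frac{1-f}4+\frac{f^3}6\Bigr)\ge\kappa\,(1-f).
\end{equation}
This holds because the second factor has derivative $f^2/2-1/4$, so it is
smallest at $f=1/\sqrt2$, where it equals $\kappa$.

\emph{Gains-from-trade.} Put $a=g$ and $b=1-f$, and let $s=a+b\in[1,2]$ and
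$u=ab$. Using $a^2+b^2=s^2-2u$, $a^3+b^3=s^3-3su$, and
$a^4+b^4=s^4-4s^2u+2u^2$, we have
\[
  12L=3u^2+2a(1-a)^3+2b(1-b)^3=-u^2+2(4s^2-9s+6)\,u-2s(s-1)^3.
\]
For fixed $s$, the function $L-Cu$ is therefore concave in $u$. So it suffices
to check that it is nonnegative at the two ends of the range
$s-1\le u\le s^2/4$. At the lower end one of $a,b$ equals $1$. By symmetry we
may take $a=1$, and~\eqref{eq:edge} gives $L\ge\kappa u\ge Cu$. At the upper
end $a=b\ge1/2$, and $L=\varphi(a)\,u\ge Cu$.

\emph{Social welfare.} Drop the last term of $L(f,g)$, and
use~\eqref{eq:edge} and $1-g^2\le2(1-g)$:
\[
  L(f,g)\ge L(f,1)-\frac{(1-g^2)(1-f)^2}{4}\ge\kappa\,(1-f)-\frac{1-g}2.
\]
As $\kappa<1/2$, it follows that
$1-g+L(f,g)\ge\kappa\bigl((1-g)+g(1-f)\bigr)=\kappa\,(1-fg)$.
\end{proof}

The first inequality in~\eqref{eq:goal} is an equality at $(f,g)=(1-r,r)$, and
the second at $(f,g)=(1/\sqrt2,1)$. In particular, $C$ is the minimum of
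$L(f,g)/(g(1-f))$, which is the constant computed numerically in~\cite{HPS26}.
These equality cases also give matching upper bounds.

\begin{theorem}\label{thm:domub}
For every $\epsilon>0$, each of the following holds on some instance with
$F\le G$ (not required to be MHR):
\[
  \GFT<(C+\epsilon)\,\FB,\qquad \SW<(\kappa+\epsilon)\,\FBW.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hard}, as $\delta\to0$ we have $\GFT/\FB\to\varphi(r)=C$ on
$I_\delta(1-r,r)$, and $\SW/\FBW\to\kappa$ on $I_\delta(1/\sqrt2,1)$.
\end{proof}

Since $C<7/48$ and $\kappa<1/6$, this implies the two remaining upper bounds
of~\cite{HPS26}.

\section{Concluding Remarks}

The worst-case GFT and SW ratios of $\Mec_\sym$ in the symmetric setting, and
of $\Mec$ under stochastic dominance, are now known exactly. Our upper bounds
concern only these two mechanisms, and other ways of using the samples may do
better. For profit, Theorem~\ref{thm:symub} shows that the MHR assumption
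cannot simply be dropped, for $\Mec_\sym$ or, by~\eqref{eq:double}, for
$\Mec$. We do not claim that the constants $1/16$ and $1/32$ are optimal, and
it would be interesting to find the exact ratios to $\Pro^*$ under MHR.

\end{document}
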